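# The Effective Width of Convolutional Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel description of a convolutional network is justified by sending its number of channels to infinity. It has remained unclear which quantity controls this description in a finite network, and whether the many neurons within one channel can take the place of many channels. We answer both questions for smooth group convolutional networks of any fixed depth with odd activations, or with centered features and global filters. The effective width is the number of channels times the participation ratio of the input's patch covariance. We prove upper and lower bounds on the error of the neural tangent kernel (NTK) whose constants are independent of the group, the filter size and the number of channels. They match to leading order in the number of channels for all filters, and at every number of channels for global filters. The same quantity controls training. In particular, a deep network with a single channel per layer can follow the kernel dynamics of an infinitely wide fully connected network and converge to zero loss. On quasirandom groups, this holds for arbitrary centered data in general position.

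## 1 Introduction

Wide neural networks are Gaussian processes at initialization and evolve under a fixed kernel during training [1]. For convolutional networks, these results [2, 3] and the associated convergence guarantees [4, 5] identify width with the number of channels. The guarantees require more channels than training samples, and they gain nothing from large images or filters.

Other notions of width are also in use. Nguyen and Hein [6] count neurons, that is, channels times pixels. Hanin and Rolnick [7] use the fan-in, that is, channels times filter size. These candidates differ by orders of magnitude. In fully connected ReLU networks, width sets the size of the NTK's fluctuations. Hanin and Nica [8] determined these fluctuations and asked what happens for other nonlinearities and for convolutional architectures. Experiments suggest that the answer depends on the input [9], and that large filters alone can produce Gaussian behavior [10]. The obstacle to a proof is weight sharing: all neurons in a channel are functions of the same filter.

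We address the width dependence in this question, at fixed depth, using an idea of Misof, Kessel and Gerken [11]. They index the kernels of a group convolutional neural network (GCNN) by two group elements and show that a layer only shifts both indices by a common element. For global filters, each entry is then the kernel of a multilayer perceptron (MLP) between an input and a transformed input. They sum these entries to compare GCNNs with data augmentation. We instead read the off-diagonal entries as correlations between the neurons of one channel. If they are small in the first layer, the recursion keeps them small, and an average over the group can replace the average over channels.

Our results are the following.

- We bound the mean squared error of the NTK by the inverse of an explicit effective width, and we prove a lower bound of the same leading order (Theorem 1). An activation with nonzero mean reduces the effective width to the number of channels (Proposition 2).
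- For global filters we obtain a necessary and sufficient condition for convergence of the kernel. In the worst case over centered inputs, the effective width is the number of channels times the smallest dimension of a nontrivial irreducible representation (Corollary 3).
- At effective width $N$, gradient flow stays within $N^{-1/2+o(1)}$ of the kernel dynamics on bounded time intervals, uniformly in the number of samples (Theorem 4).
- Gradient flow converges to zero loss under a polynomial condition that can be met with one channel (Theorem 5).

## 2 Related Work

**Kernel limits of convolutional networks.** The infinite-channel Gaussian process and NTK were derived in [2, 3] and extended to group convolutions in [11]. Recent work treats non-Gaussian weights in the many-channel limit [12]. Corrections in the inverse number of channels are studied in [13], and the joint scaling of depth and channels is explored numerically in [14]. The fan-in statement in [7] assumes bounded filter sizes, with constants depending on that bound. It therefore does not distinguish fan-in from channels.

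**Few channels.** The closest works are those of Aitchison [9] and Borovykh [10]. Aitchison derives leading-order covariance recursions for the feature kernel of deep *linear* convolutional networks. He observes that its variance falls with image size for white noise but not for constant images. Borovykh applies a central limit theorem in the filter size to the first layer and studies deeper layers numerically. To our knowledge, no earlier result gives the sharp size of NTK fluctuations uniformly in the filter and the input. Nor do we know of a kernel limit for a nonlinear convolutional network of fixed depth with boundedly many channels. The narrow networks of [15] instead use diverging depth and a special initialization.

**Optimization.** The convolutional results of [4, 5] need a number of channels polynomial in the number of samples. The Hessian bounds of [16] also decay with the number of channels. Much smaller widths suffice for certain MLPs on random data [17]. Our aim is different: we remove the lower bound on channels altogether, for deterministic data.

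**Techniques.** We use iterated Gaussian Poincaré inequalities [18, 19], random directional derivatives in the spirit of trace estimation [20], and the change-of-measure formula for flows on Gaussian space [21, 22]. The path-length argument for Theorem 5 is standard [23]. The role of the smallest representation dimension in mixing goes back to Gowers [24].

## 3 Background

This section fixes the architecture and recalls its infinite-channel kernels.

**Group convolutions.** Let $G$ be a finite group and $S\subseteq G$ a filter support of size $k$. Periodic images correspond to $G=\mathbb Z_M^2$. We call the filters *global* if $S=G$. We write $\operatorname{avg}$ for uniform averages and $|\cdot|$ for Euclidean and Frobenius norms. For feature maps $a,b:G\to\mathbb R^C$, put $\langle a,b\rangle=\operatorname{avg}_{\alpha,g}a_\alpha(g)b_\alpha(g)$, with norm $\|a\|$. Patches and convolutions are defined by

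$$p_g(a)=(Ck)^{-1/2}\big(a_\alpha(gs)\big)_{\alpha\le C,\,s\in S},\qquad (W*a)_\alpha(g)=W_\alpha\cdot p_g(a).$$

The input $h^0=x$ has $C_0$ channels, and its patches are normalized with $C_0$ in place of $C$. We always assume $|p_g(x)|\le1$ for all $g$. The network has $L$ hidden layers with $C\ge1$ channels each and a dense readout:

$$z^\ell=W^\ell*h^{\ell-1},\qquad h^\ell=\Pi\,\sigma(z^\ell),\qquad \mathcal N(x)=m^{-1/2}\,v\cdot h^L,\qquad m=C|G|.$$

All parameters $\theta=(W,v)$ are initialized as independent standard Gaussians. The activation $\sigma$ is smooth, with bounded derivatives of orders one to six. Unless stated otherwise, we work in one of two cases.

- **(O)** $\sigma$ is odd, $\Pi$ is the identity, and $S$ is arbitrary.
- **(Z)** $\sigma$ is arbitrary, $S=G$, $\Pi$ subtracts from each channel its mean over $G$, and the inputs are centered: $\Pi x=x$.

We call $\sigma$ *nondegenerate* if $\sigma'(u)+\sigma'(-u)>0$ for all $u$, and either this sum has a positive infimum or $\sigma$ is bounded. Examples are tanh, erf, softplus, GELU and SiLU. Only the lower bounds use this condition.

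Throughout, $c$ and $c'$ denote positive constants that may change between lines. They depend only on $\sigma$, $L$ and, where present, the order of a moment.

**Neural tangent kernels.** The empirical kernels are

$$\hat K(x,x')=\langle h^L(x),h^L(x')\rangle,\qquad \hat\Theta(x,x')=\nabla_\theta\mathcal N(x)\cdot\nabla_\theta\mathcal N(x').$$

Their infinite-channel counterparts follow the recursions of [11], into which we insert $\Pi$. Let $S_\ell=S$ for $\ell<L$ and $S_L=G$. For an array $F$ indexed by $G\times G$, set

$$(\mathcal A_\ell F)_{g,g'}=\operatorname{avg}_{s\in S_\ell}(\Pi F\Pi)_{gs,g's}.$$

Starting from $K^1_{g,g'}=\Theta^1_{g,g'}=p_g(x)\cdot p_{g'}(x')$, define

$$K^{\ell+1}=\mathcal A_\ell\big[\mathbb E\,\sigma(u)\sigma(u')\big],\qquad \Theta^{\ell+1}=K^{\ell+1}+\mathcal A_\ell\big[\Theta^\ell\,\mathbb E\,\sigma'(u)\sigma'(u')\big].\tag{1}$$

Products are entrywise, and $u,u'$ are the values at $(g,x)$ and $(g',x')$ of a centered Gaussian field with covariance $K^\ell$. The output kernels are $K=K^{L+1}_{e,e}$ and $\Theta=\Theta^{L+1}_{e,e}$.

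Let $(\rho(g)x)(u)=x(g^{-1}u)$ be the regular representation. For global filters, $K^1_{g,g'}=\langle x,\rho(gg'^{-1})x'\rangle$. If also $\Pi$ is the identity, each $\mathcal A_\ell$ acts trivially and (1) becomes the recursion of an MLP. This gives the identity behind the kernel averaging theorem of [11]:

$$K^\ell_{g,g'}(x,x')=K^{\mathrm{FC},\ell}\big(x,\rho(gg'^{-1})x'\big),\qquad \Theta^\ell_{g,g'}(x,x')=\Theta^{\mathrm{FC},\ell}\big(x,\rho(gg'^{-1})x'\big).\tag{2}$$

## 4 Effective width of group convolutions

This section determines how accurate (1) is for a finite network. We first treat general filters and then specialize the result.

### 4.1 Kernel fluctuations at any number of channels

For a window $A\subseteq G$, let $P_A(x)=\operatorname{avg}_{g\in A}p_g(x)p_g(x)^\top$ be the patch covariance. Define

$$\nu(x)=|P_G(x)|^2=\operatorname{avg}_{g,g'}K^1_{g,g'}(x,x)^2,\qquad \mu(x)=\max_{g,t\in G}|P_{gSt}(x)|^2.$$

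By convexity, $\nu\le\mu\le1$. For global filters, $\mu=\nu$. If $\|x\|=1$, then $P_G$ has trace one, and $1/\nu$ is the participation ratio of its eigenvalues.

For a collection of inputs, not all zero, let $\nu$ and $\mu$ be the maxima over the collection. We define the *effective width* $N$ by

$$\frac1N=\frac{\nu}{C}+\frac{\mu}{C^2}.$$

In particular, $N\ge C/2$.

**Theorem 1 (Kernel fluctuations).** *For any two inputs $x,x'$, with effective width $N$,*

$$\mathbb E\big(\hat K(x,x')-K(x,x')\big)^2+\mathbb E\big(\hat\Theta(x,x')-\Theta(x,x')\big)^2\le \frac cN.$$

*If $\sigma$ is nondegenerate, then every input satisfies*

$$\operatorname{Var}\hat\Theta(x,x)\ge c'\,\frac{\nu(x)}{C}.$$

*Proof.* See Appendix B.

The mean squared error of $\hat\Theta(x,x)$ therefore has exact order $\nu/C$ whenever $\mu=O(C\nu)$. This covers global filters at every $C$, and arbitrary filters once $C\ge\mu/\nu$.

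Given the filters, the outputs are centered Gaussian with covariance $\hat K$. Theorem 1 thus also gives the Gaussian process limit whenever $N\to\infty$, including for $C=1$.

The restriction to odd or centered features cannot simply be dropped.

**Proposition 2 (Activations with nonzero mean).** *Let $\sigma$ be nondegenerate but not necessarily odd, let $\Pi$ be the identity, and let $L\ge2$. Put $b(x)=\operatorname{avg}_g\mathbb E\,\sigma(z^1_1(g))$. For every $G$ and $S$,*

$$c'\,\frac{b(x)^4}{C}\le\operatorname{Var}\hat\Theta(x,x)\le\mathbb E\big(\hat\Theta(x,x)-\Theta(x,x)\big)^2\le\frac cC.$$

*Proof.* See Appendix B.

For softplus, $b(x)\ge\log2$. Without centering, the width of such a network is its number of channels, whatever the input and filter size.

### 4.2 Global filters in the Fourier domain

Decomposing the regular representation gives

$$\langle x,\rho(g)x\rangle=\sum_\pi\operatorname{tr}\big(A_\pi\pi(g)\big).$$

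Here $\pi$ runs over the irreducible unitary representations, with dimensions $d_\pi$. The matrix $A_\pi$ is positive semidefinite, and its trace is the power of $x$ in the component $\pi$. For $G\ne\{e\}$, let $D(G)$ be the smallest dimension of a nontrivial $\pi$.

**Corollary 3 (Effective width for global filters).** *Let $S=G$ and let $\sigma$ be nondegenerate. Up to constants depending only on $\sigma$ and $L$,*

$$\mathbb E\big(\hat\Theta(x,x)-\Theta(x,x)\big)^2\asymp\frac1C\sum_\pi\frac{|A_\pi|^2}{d_\pi}.$$

*The supremum of this error over centered inputs of unit norm has order $1/(C\,D(G))$. In case (O), $K$ and $\Theta$ are the kernels of the infinitely wide MLP with $L$ hidden layers.*

*Proof.* See Appendix B.

Along a sequence of networks, the NTK thus converges in mean square, uniformly over centered unit inputs, if and only if $C\,D(G)\to\infty$. One channel suffices exactly when the groups are quasirandom, meaning $D(G)\to\infty$. An example is $\mathrm{PSL}_2(q)$, for which $D(G)\ge(q-1)/2$ [24].

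### 4.3 Translations in the plane

Let $G=\mathbb Z_M^2$ with global filters. A unit input with power spectrum $w_\omega$ has $\nu=\sum_\omega w_\omega^2$. For $w_\omega\propto|\omega|^{-\beta}$ on the nonzero frequencies, this gives:

| Spectrum | Order of the effective width |
|---|---|
| white, $\beta=0$ | $CM^2$, the number of neurons |
| scale invariant, $\beta=2$ | $C\log^2M$ |
| $\beta>2$ | $C$, the number of channels |

The fan-in appears for local filters. Suppose the pixels are independent random signs. For $g\ne g'$, the pairs $\{gs,g's\}$ with $s\in S$ split into three matchings. Hoeffding's inequality and a union bound then give $\mu=O(\log|G|/k)$ with high probability, so $N=\Omega(Ck/\log|G|)$. Each of the three notions of width in the introduction therefore arises for a suitable kind of input.

## 5 Training with few channels

We now show that the effective width also controls training. Consider inputs $x_1,\dots,x_n$ with labels $|y_i|\le1$. Write $r_i=\mathcal N(x_i)-y_i$ and $|r|_n^2=n^{-1}\sum_ir_i^2$. All layers follow the gradient flow $\dot\theta=-\nabla\mathcal E$ of the loss $\mathcal E=\frac12|r|_n^2$.

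### 5.1 Kernel dynamics

The infinite-channel dynamics started from the same initial function are

$$\frac{d}{dt}\bar{\mathcal N}_t(x)=-\frac1n\sum_{i=1}^n\Theta(x,x_i)\big(\bar{\mathcal N}_t(x_i)-y_i\big),\qquad \bar{\mathcal N}_0=\mathcal N_0.$$

**Theorem 4 (Kernel dynamics at large effective width).** *For $T>0$ and $\delta\in(0,1)$, there is $A=A(\sigma,L,T,\delta)$ with the following property. Let $x_0$ be a test input and let $N$ be the effective width of $x_0,\dots,x_n$. If $N\ge A$, then with probability at least $1-\delta$,*

$$\sup_{t\le T}\Big(|\mathcal N_t-\bar{\mathcal N}_t|_n+|\mathcal N_t(x_0)-\bar{\mathcal N}_t(x_0)|\Big)\le N^{-1/2}\exp\big(A\sqrt{\log N}\big).$$

*Proof.* See Appendix C.

The constant does not depend on $n$, $C$, $S$ or $G$. Bounds based on the operator norms of the convolutions would introduce powers of $\log|G|$, and these can exceed $N$ for scale invariant images. The proof avoids them. It shows that, outside a small event, the law of the trained parameters has density at most $N^{o(1)}$ relative to the initialization. Theorem 1 can then be applied along the trajectory.

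By (2), a one-channel tanh network with global filters and small $\nu$ consequently trains like an infinitely wide MLP.

### 5.2 Convergence to zero loss

A stronger condition controls the whole trajectory. Let $\lambda$ be the smallest eigenvalue of the matrix $(K(x_i,x_j))_{i,j\le n}$, and let $N$ be the effective width of the training inputs.

**Theorem 5 (Global convergence).** *For $\delta\in(0,1)$, there is $A=A(\sigma,L,\delta)$ with the following property. Suppose $\lambda>0$ and*

$$\sqrt{CN}\ge A\,\frac{n^2}{\lambda^2}\Big(\log(3C|G|)+\frac{n}{\lambda C}\Big)^{L-1}.\tag{3}$$

*Then, with probability at least $1-\delta$, the parameters converge and $\mathcal E(\theta_t)\le e^{-\lambda t/(2n)}\mathcal E(\theta_0)$ for all $t\ge0$.*

*Proof.* See Appendix C.

*Remark 6.* Take tanh, global filters, and centered unit inputs of which no two are parallel. They may be linearly dependent. By (2), $\lambda$ depends only on their Gram matrix. It is positive for the usual reason: $K$ is a power series in $\langle x,x'\rangle$ with nonnegative coefficients, infinitely many of them nonzero, and high entrywise powers of the Gram matrix tend to the identity. On $G=\mathrm{PSL}_2(q)$, condition (3) then holds with $C=1$ once $q$ exceeds a polynomial in $n/\lambda$.

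## 6 Conclusion

The off-diagonal entries of the equivariant kernel recursion determine how many neurons one channel is worth. They yield sharp fluctuation bounds, a kernel limit without many channels, and global convergence of deep one-channel networks.

The results concern smooth networks without biases or pooling, trained by gradient flow. We have not determined the dependence on depth, which is also part of the question in [8]. For local filters with $C\ll\mu/\nu$, the two bounds in Theorem 1 need not match.

## A Gaussian estimates

This appendix collects the probabilistic tools. For a random array $X$, write $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, where $p\ge2$. Call a smooth function $\psi:\mathbb R^8\to\mathbb R$ *admissible* if it and its first four derivatives are bounded by $c(1+|y|)^c$.

**Interpolation.** Let $\mathbb E_\Lambda$ denote expectation under the centered Gaussian with covariance $\Lambda\succeq0$. Along the segment $\Lambda_t$ from $\Lambda$ to $\Lambda'$, Gaussian integration by parts gives $\frac d{dt}\mathbb E_{\Lambda_t}\psi=\frac12\operatorname{tr}[(\Lambda'-\Lambda)\mathbb E_{\Lambda_t}\nabla^2\psi]$. Apply this once or twice to an admissible $\psi$. With $w=c(1+|\Lambda|+|\Lambda'|)^c$, we get

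$$|\mathbb E_{\Lambda'}\psi-\mathbb E_\Lambda\psi|\le w|\Lambda'-\Lambda|,\tag{4}$$

$$\Big|\mathbb E_{\Lambda'}\psi-\mathbb E_\Lambda\psi-\tfrac12\operatorname{tr}\big[(\Lambda'-\Lambda)\mathbb E_\Lambda\nabla^2\psi\big]\Big|\le w|\Lambda'-\Lambda|^2.\tag{5}$$

**Poincaré inequality.** A smooth vector-valued function $F$ of a standard Gaussian vector satisfies $\|F-\mathbb EF\|_p\le c_p\|\nabla F\|_p$, with $c_p$ independent of both dimensions [18]. Applying this also to $\nabla F$ gives

$$\|F-\mathbb EF\|_p\le c\big(|\mathbb E\nabla F|+\|\nabla^2F\|_p\big).\tag{6}$$

**Lemma 7 (Averaging within channels).** *Let $(T_s)_{s\in A}$ be a finite family of random $8\times d$ matrices. Put $\Gamma_{ss'}=T_sT_{s'}^\top$, and assume $\|\Gamma_{ss}\|_q\le c_q$ for all $s$ and $q$. Let $\xi_1,\dots,\xi_C$ be independent standard Gaussian vectors, independent of $T$. For admissible functions $\psi_s$, set $F=\operatorname{avg}_{\alpha,s}\psi_s(T_s\xi_\alpha)$. Then $\|F-\mathbb E[F\mid T]\|_p^2\le c/C$.*

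*Suppose in addition that either (a) all $\psi_s$ are even, or (b) $\psi_s$ and $\Gamma_{ss}$ do not depend on $s$ and $\operatorname{avg}_sT_s=0$. Then*

$$\|F-\mathbb E[F\mid T]\|_p^2\le\frac cC\operatorname{avg}_{s,s'}\|\Gamma_{ss'}\|_{2p}^2.$$

*Proof.* We apply the Poincaré inequalities conditionally on $T$ and then integrate. We have

$$\nabla_{\xi_\alpha}F=C^{-1}\operatorname{avg}_sT_s^\top\nabla\psi_s(T_s\xi_\alpha).$$

Hence $\|\nabla F\|_p^2\le c/C$, which proves the first claim.

Under (a), the gradient is odd in $\xi$. Under (b), the conditional mean of $\nabla\psi_s(T_s\xi_\alpha)$ does not depend on $s$. In both cases $\mathbb E[\nabla F\mid T]=0$. The Hessian is block diagonal in $\alpha$. Writing $H_{\alpha s}=\nabla^2\psi_s(T_s\xi_\alpha)$, we find

$$|\nabla^2F|^2=\frac1C\operatorname{avg}_{\alpha,s,s'}\operatorname{tr}\big(H_{\alpha s}\Gamma_{ss'}H_{\alpha s'}\Gamma_{s's}\big)\le\frac1C\operatorname{avg}_{\alpha,s,s'}|H_{\alpha s}|\,|H_{\alpha s'}|\,|\Gamma_{ss'}|^2.$$

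Take the $L^{p/2}$ norm and use Hölder's inequality with exponents $2p,2p,p$. Since $\|H_{\alpha s}\|_{2p}\le c$, the claim follows from (6). ∎

## B Proofs: Effective width of group convolutions

This appendix proves the statements of Section 4. We first express parameter derivatives as features of a larger forward network. Then no filter is used again after its own layer, and we can condition layer by layer.

### B.1 Derivatives as forward features

Let $U$ and $\tilde U$ be independent copies of $W$. Dots denote derivatives at $\tau=0$ along the path $W\cos\tau+U\sin\tau$. A tilde denotes the first derivative in direction $\tilde U$. At each neuron, collect

$$Z=(z,\dot z,\ddot z,\tilde z),\qquad H=(h,\dot h,\ddot h,\tilde h).$$

Then $H^0=(x,0,0,0)$ and $H^\ell=\Pi\Phi(Z^\ell)$, where

$$\Phi(Z)=\big(\sigma(z),\ \sigma'(z)\dot z,\ \sigma''(z)\dot z^2+\sigma'(z)\ddot z,\ \sigma'(z)\tilde z\big).$$

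The entries of $\Phi(Z)\Phi(Z')^\top$ are admissible. In case (O), $\Phi$ is odd, so these entries are even.

The product rule gives

$$Z^{\ell+1}=W^{\ell+1}*B_1H^\ell+U^{\ell+1}*B_2H^\ell+\tilde U^{\ell+1}*B_3H^\ell,$$

where

$$B_1H=(h,\dot h,\ddot h-h,\tilde h),\qquad B_2H=(0,h,2\dot h,0),\qquad B_3H=(0,0,0,h).$$

Define the $4\times4$ matrices

$$\hat Q^\ell_{g,g'}(x,x')=\operatorname{avg}_{\alpha,\,s\in S_\ell}H^\ell_\alpha(gs;x)H^\ell_\alpha(g's;x')^\top,\qquad \hat\Sigma^{\ell+1}=\sum_{q=1}^3B_q\hat Q^\ell B_q^\top.$$

Condition on all three sets of filters in the layers before $\ell$. The field $Z^\ell_\alpha$ is then a linear function of the standard Gaussian vector $\xi_\alpha=(W^\ell_\alpha,U^\ell_\alpha,\tilde U^\ell_\alpha)$. This linear map is the same for every $\alpha$, and the field has covariance $\hat\Sigma^\ell$. Let $\hat\Lambda^\ell_{g,g'}$ be the resulting $8\times8$ covariance of $(Z^\ell_\alpha(g;x),Z^\ell_\alpha(g';x'))$.

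The deterministic counterparts are

$$Q^0=\hat Q^0,\qquad \Sigma^{\ell+1}=\sum_qB_qQ^\ell B_q^\top,\qquad Q^\ell=\mathcal A_\ell\big[\Psi(\Lambda^\ell)\big].$$

Here $\Psi(\Lambda)=\mathbb E_\Lambda\Phi(Z)\Phi(Z')^\top$, and $\Lambda^\ell$ is assembled from $\Sigma^\ell$ as $\hat\Lambda^\ell$ is from $\hat\Sigma^\ell$. By induction, these kernels are positive semidefinite, with entries bounded by $c$.

Let $\Omega=\operatorname{diag}(1,-1,1,1)$. We have $\Phi(\Omega Z)=\Omega\Phi(Z)$ and $B_q\Omega=\pm\Omega B_q$. Starting from $Q^0$, it follows that all $Q^\ell$ and $\Sigma^\ell$ are invariant under conjugation by $\Omega$. In a Gaussian field with covariance $\Sigma^\ell$, the second coordinate is therefore independent of the other three. Consequently, the $(1,1)$ and $(2,2)$ entries of $\Sigma^\ell$ obey (1). Abbreviating $Q=Q^L_{e,e}$ and $\hat Q=\hat Q^L_{e,e}$, we obtain

$$Q_{11}=K,\qquad Q_{11}+Q_{22}=\Theta,\qquad Q_{24}=0.\tag{7}$$

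### B.2 Propagation through the layers

The next three lemmas hold for all pairs of inputs from the given collection, including equal inputs.

**Lemma 8 (Off-diagonal entries stay small).** *Put $\mu_S=\mu$ and $\mu_G=\nu$. For $A\in\{S,G\}$, $1\le\ell\le L$ and $g,g',t\in G$,*

$$\operatorname{avg}_{s,s'\in A}\big|\Sigma^\ell_{gst,g's't}(x,x')\big|^2\le c\mu_A.$$

*Proof.* The kernel $\Sigma^1$ is $K^1$ times a fixed matrix. By Cauchy–Schwarz,

$$\operatorname{avg}_{s,s'\in A}\big(K^1_{gst,g's't}\big)^2=\operatorname{tr}\big(P_{gAt}(x)P_{g'At}(x')\big)\le\mu_A.$$

For the induction step, let $\Lambda^\circ_{g,g'}$ be $\Lambda^\ell_{g,g'}$ with its two off-diagonal blocks set to zero. By (4),

$$\big|\Psi(\Lambda^\ell_{g,g'})-\Psi(\Lambda^\circ_{g,g'})\big|\le c|\Sigma^\ell_{g,g'}|.\tag{8}$$

In case (O), $\Psi(\Lambda^\circ)=0$ because $\Phi$ is odd. Jensen's inequality gives

$$|\Sigma^{\ell+1}_{gst,g's't}|^2\le c\operatorname{avg}_{u\in S}|\Sigma^\ell_{gstu,g's'tu}|^2.$$

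Both indices are shifted by the same $u$, so the induction hypothesis applies with $tu$ in place of $t$.

In case (Z), $A=G$ and all kernels are invariant under common right shifts. Thus $\Psi(\Lambda^\circ_{g,g'})$ is constant in $g,g'$, and $\Pi$ removes it. Neither the orthogonal projection $\Pi$ nor averaging over shifts increases the mean square of the entries. The claim again follows from (8). ∎

**Lemma 9 (Concentration of each entry).** *For $0\le\ell\le L$, all $g,g'$ and every $p\ge2$,*

$$\|\hat Q^\ell_{g,g'}-Q^\ell_{g,g'}\|_p^2\le c\mu/C.$$

*Proof.* We use induction on $\ell$, for all $p$ at once. The case $\ell=0$ is trivial. The hypothesis for $\ell-1$ gives the same bound for $\hat\Sigma^\ell-\Sigma^\ell$. In particular, all moments of the entries of $\hat\Sigma^\ell$ are bounded. Together with Lemma 8, it also gives, for every $q$ and $A\in\{S,G\}$,

$$\operatorname{avg}_{s,s'\in A}\|\hat\Sigma^\ell_{gs,g's'}\|_q^2\le c(\mu_A+\mu/C).\tag{9}$$

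Consider the kernel before centering,

$$\hat M_{g,g'}=\operatorname{avg}_{\alpha,\,s\in S_\ell}\Phi\big(Z^\ell_\alpha(gs;x)\big)\Phi\big(Z^\ell_\alpha(g's;x')\big)^\top.$$

Its mean given the earlier layers is $\operatorname{avg}_s\Psi(\hat\Lambda^\ell_{gs,g's})$. By (4) and Hölder's inequality, this is within $c\sqrt{\mu/C}$ in $L^p$ of $M_{g,g'}=\operatorname{avg}_s\Psi(\Lambda^\ell_{gs,g's})$.

To bound the fluctuation around this mean, apply Lemma 7 to each entry, with

$$T_s\xi_\alpha=\big(Z^\ell_\alpha(gs;x),Z^\ell_\alpha(g's;x')\big).$$

Condition (a) holds in case (O). Condition (b) holds in case (Z): $\hat\Sigma^\ell$ is invariant under common right shifts, and $Z^\ell_\alpha$ has zero mean over $G$ for every $\xi_\alpha$ because $H^{\ell-1}$ does. Each of the four blocks of $\Gamma_{ss'}$ is controlled by (9), whose right side is at most $c\mu$. Hence $\|\hat M_{g,g'}-M_{g,g'}\|_p^2\le c\mu/C$.

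Finally, $\hat Q^\ell-Q^\ell=\Pi(\hat M-M)\Pi$. Each of its entries is a signed sum of at most four averages of entries of $\hat M-M$. ∎

**Lemma 10 (Concentration at the readout).** *We have $\|\hat Q-Q\|_2^2\le c/N$.*

*Proof.* In case (Z), this follows from Lemma 9 because $\mu=\nu$. In case (O), we prove by induction that every deterministic $a:G\to\mathbb R^{4\times4}$ with $|a(g)|\le1$ satisfies

$$\Big\|\operatorname{avg}_g\operatorname{tr}\big[a(g)^\top(\hat Q^\ell-Q^\ell)_{g,g}\big]\Big\|_2^2\le c/N.\tag{10}$$

This is trivial for $\ell=0$. For $\ell\ge1$, put

$$\bar a(u)=\operatorname{avg}_{s\in S_\ell}a(us^{-1}),\qquad \psi_u(Z,Z')=\Phi(Z)^\top\bar a(u)\Phi(Z').$$

These functions are even and admissible. Substituting $u=gs$ turns the expression inside the norm in (10) into

$$\operatorname{avg}_{\alpha,\,u\in G}\psi_u\big(Z^\ell_\alpha(u;x),Z^\ell_\alpha(u;x')\big)-\operatorname{avg}_u\mathbb E_{\Lambda^\ell_{u,u}}\psi_u.$$

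By Lemma 7 and (9) with $A=G$, the mean square of its deviation from its conditional mean is at most $cC^{-1}(\nu+\mu/C)=c/N$.

The conditional mean is $\operatorname{avg}_u(\mathbb E_{\hat\Lambda^\ell_{u,u}}\psi_u-\mathbb E_{\Lambda^\ell_{u,u}}\psi_u)$. Expand it using (5). The linear term is a sum of four expressions of the form (10) at layer $\ell-1$, one for each block of $\Lambda^\ell$, with bounded deterministic weights. By Lemma 9 and Hölder's inequality, the remainder has mean square at most $c\mu^2/C^2\le c/N$. This proves (10).

Since $S_L=G$, the matrix $(\hat Q^L-Q^L)_{g,g}$ does not depend on $g$. Constant weights in (10) now give the lemma. ∎

### B.3 The lower bound

**Lemma 11 (Variance from one layer).** *Let $\sigma$ be nondegenerate. Assume either case (Z) or that $\Pi$ is the identity. For $1\le j\le L$,*

$$\operatorname{Var}\hat\Theta(x,x)\ge\frac{c'}C\,\mathbb E\,\nu\big(h^{j-1}(x)\big).$$

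*Proof.* Let $J=\partial h^L/\partial W$, and let $J_j$ be its columns for layer $j$. Then $\hat\Theta(x,x)=\|h^L\|^2+m^{-1}v^\top JJ^\top v$. Taking the variance over $v$ first gives

$$\operatorname{Var}\hat\Theta(x,x)\ge2m^{-2}\,\mathbb E|J^\top J|^2\ge2m^{-2}\,\mathbb E|J_j^\top J_j|^2.\tag{11}$$

From now on, condition on the layers before $j$. Put $P=P_G(h^{j-1})$ and $\nu_j=|P|^2$. We may assume $\nu_j>0$. In this proof, dots denote derivatives in an independent Gaussian direction that perturbs only $W^j$ and has covariance $I_C\otimes P$. Then

$$\mathbb E\|\dot z^j\|^2=\operatorname{tr}P^2=\nu_j,\qquad \mathbb E\|\dot z^{\ell+1}\|^2=\mathbb E\|\dot h^\ell\|^2\quad(j\le\ell<L).$$

At each neuron of a layer $\ell\ge j$, the pair $(z,\dot z)$ is centered Gaussian given the features of layer $\ell-1$ and their derivatives. We claim that

$$\mathbb E[\sigma'(z)\dot z^2]\ge c'\,\mathbb E\dot z^2.\tag{12}$$

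By symmetry, $\sigma'$ may be replaced by its even part, which is positive. This proves (12) if that part has a positive infimum. Otherwise $\sigma$ is bounded, so the conditional variance of $z$ is bounded. By Cauchy–Schwarz and the Gaussian fourth moment, there is then a constant $R$ with $\mathbb E[\dot z^2\mathbf 1_{|z|>R}]\le\frac12\mathbb E\dot z^2$. The even part of $\sigma'$ has a positive minimum on $[-R,R]$, and (12) follows.

We have $\Pi\dot z^\ell=\dot z^\ell$, so $\langle\dot h^\ell,\dot z^\ell\rangle=\langle\sigma'(z^\ell)\dot z^\ell,\dot z^\ell\rangle$. Cauchy–Schwarz and (12) give $\mathbb E\|\dot h^\ell\|^2\ge c'\mathbb E\|\dot z^\ell\|^2$. Iterating over the layers yields

$$c'\nu_j\le\mathbb E\|\dot h^L\|^2=m^{-1}\mathbb E\operatorname{tr}\big[J_j^\top J_j(I_C\otimes P)\big]\le m^{-1}\sqrt{C\nu_j}\,\big(\mathbb E|J_j^\top J_j|^2\big)^{1/2}.$$

Thus $m^{-2}\mathbb E|J_j^\top J_j|^2\ge c'\nu_j/C$. Average over the earlier layers and insert this into (11). ∎

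### B.4 Proofs of the main statements

*Proof of Theorem 1.* Since $\hat K=\hat Q_{11}$, the bound for $\hat K$ follows from Lemma 10 and (7). Let $J$ and $J'$ be the Jacobians of $h^L(x)$ and $h^L(x')$ with respect to $W$. Then

$$\hat\Theta(x,x')=\hat Q_{11}+m^{-1}v^\top JJ'^\top v.$$

In the notation of Section B.1, $\dot h^L(x)=JU$ and $\tilde h^L(x)=J\tilde U$. Therefore

$$\mathbb E[\hat\Theta\mid W]=\mathbb E[\hat Q_{11}+\hat Q_{22}\mid W].$$

By Jensen's inequality, Lemma 10 and (7), this differs from $\Theta$ by at most $c/N$ in mean square. Moreover,

$$\operatorname{Var}(\hat\Theta\mid W)\le2m^{-2}\operatorname{tr}(J^\top JJ'^\top J')=2\,\mathbb E\big[\hat Q_{24}(x,x)\,\hat Q_{24}(x',x')\mid W\big].$$

Since $Q_{24}=0$, Cauchy–Schwarz and Lemma 10 bound the expectation of the right side by $c/N$. This proves the upper bound. The lower bound is Lemma 11 with $j=1$. ∎

*Proof of Proposition 2.* Repeat the proof of Lemma 9 using the first bound of Lemma 7, which needs neither (a) nor (b). This gives $\|\hat Q-Q\|_2^2\le c/C$. The upper bound then follows as in the preceding proof.

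For the lower bound, Jensen's inequality gives

$$\nu(h^1)\ge\big|\operatorname{avg}_gp_g(h^1)\big|^4\ge\big(\operatorname{avg}_{\alpha,g}h^1_\alpha(g)\big)^4.$$

Hence $\mathbb E\nu(h^1)\ge b(x)^4$. Apply Lemma 11 with $j=2$. ∎

*Proof of Corollary 3.* For global filters, Schur orthogonality gives

$$\mu=\nu=\operatorname{avg}_g\langle x,\rho(g)x\rangle^2=\sum_\pi|A_\pi|^2/d_\pi.$$

Theorem 1 yields the first claim.

For a centered unit input, the trivial representation is absent and $\sum_\pi\operatorname{tr}A_\pi=1$. Hence $\nu\le1/D(G)$. Conversely, take a nontrivial irreducible subspace of $\mathbb C^G$ of dimension $D(G)$. Its real and imaginary parts span a real invariant space of centered functions, of dimension at most $2D(G)$. Let $x$ be a unit input whose channels all equal one function from this space. Then $P_G(x)$ has trace one and rank at most $2D(G)$, so $\nu\ge1/(2D(G))$.

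The last claim is (2) with $g=g'=e$. ∎

## C Proofs: Training with few channels

This appendix proves the statements of Section 5. The loss is smooth and $\int_0^t|\dot\theta_s|^2ds\le\mathcal E(\theta_0)$, so the gradient flow exists for all $t\ge0$.

### C.1 Kernel dynamics

Let $\mathcal L=\Delta-\theta\cdot\nabla$ be the Ornstein–Uhlenbeck operator, and put $Y_t=\int_0^t\mathcal L\mathcal E(\theta_s)\,ds$.

**Lemma 12 (Change of measure).** *Every measurable $F\ge0$ satisfies $\mathbb E[F(\theta_t)e^{-Y_t}]\le\mathbb EF(\theta_0)$.*

*Proof.* The map $\theta_0\mapsto\theta_t$ is smooth and injective. Its Jacobian determinant is $\exp(-\int_0^t\Delta\mathcal E(\theta_s)ds)$. Also, $\frac d{dt}\frac12|\theta_t|^2=-\theta_t\cdot\nabla\mathcal E(\theta_t)$. The standard Gaussian density $\gamma$ therefore satisfies

$$\gamma(\theta_t)\det(\partial\theta_t/\partial\theta_0)=\gamma(\theta_0)e^{-Y_t}.$$

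By a change of variables, the left side of the lemma is the integral of $F\gamma$ over the image of the flow. ∎

*Proof of Theorem 4.* The argument has three steps.

*Step 1: estimates at initialization.* We have $\mathcal L\mathcal E=\operatorname{avg}_i\big(r_i\,\mathcal L\mathcal N(x_i)+\hat\Theta(x_i,x_i)\big)$. Define the functions of $\theta$

$$V=|\mathcal L\mathcal N|_n+\operatorname{avg}_i\hat\Theta(x_i,x_i),$$

$$X=\big(\operatorname{avg}_{i,j}(\hat\Theta-\Theta)(x_i,x_j)^2\big)^{1/2}+\big(\operatorname{avg}_j(\hat\Theta-\Theta)(x_0,x_j)^2\big)^{1/2},$$

where $i,j$ run over the training samples. Theorem 1 gives $\mathbb EX(\theta_0)\le cN^{-1/2}$.

The second derivative from Section B.1 satisfies $\mathbb E[\ddot h^L\mid W]=\mathcal Lh^L$. Since $\mathcal N$ is linear in $v$,

$$\mathcal L\mathcal N(x_i)=m^{-1/2}\,v\cdot(\mathcal Lh^L-h^L)(x_i)=s_i\zeta_i,\qquad s_i=\|(\mathcal Lh^L-h^L)(x_i)\|.$$

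Given $W$, each $\zeta_i$ is standard Gaussian. (If $s_i=0$, take $\zeta_i$ to be the first coordinate of $v$.) The $\zeta_i$ need not be independent. By Jensen's inequality and Lemma 10,

$$s_i\le1+s_i^2\le1+2\,\mathbb E\big[(\hat Q_{11}+\hat Q_{33})(x_i,x_i)\mid W\big]\le c+e_i,$$

where $e_i\ge0$ depends only on $W$ and $\mathbb Ee_i^2\le c/N$. Together with Theorem 1, this shows that

$$V(\theta_0)\le c(1+|\zeta|_n)+e,\qquad e\ge0,\qquad \mathbb Ee\le cN^{-1/2}.$$

By convexity, $\mathbb E\exp(|\zeta|_n^2/4)\le\sqrt2$ for every $n$. Hence $\mathbb E(V(\theta_0)-a)_+\le ce^{-a^2/c}+cN^{-1/2}$ for all $a\ge0$. Choose $a$ to be a sufficiently large constant times $\sqrt{\log N}$. Then $F=(V-a)_++X$ satisfies

$$\mathbb EF(\theta_0)\le cN^{-1/2}.\tag{13}$$

*Step 2: transfer to positive times.* Since $\mathbb E|r(0)|_n^2\le c$, there is $R=R(\sigma,L,\delta)\ge1$ such that $|r(0)|_n\le R$ with probability at least $1-\delta/2$. The loss decreases. On this event we therefore have $|r(t)|_n\le R$ and $\mathcal L\mathcal E(\theta_t)\le RV(\theta_t)$ for all $t$.

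Let $\tau$ be the minimum of $T$ and the first time at which $Y_t=RTa+1$. Then $\mathbf 1_{t\le\tau}\le e^{RTa+1-Y_t}$. Lemma 12 and (13) give

$$\mathbb E\int_0^\tau F(\theta_t)\,dt\le cTe^{RTa+1}N^{-1/2}.$$

By Markov's inequality, with probability at least $1-\delta/2$ the integral is at most

$$\eta=2c\delta^{-1}Te^{RTa+1}N^{-1/2}.$$

For $N\ge A$ with $A$ large enough, $R\eta<1$. On the intersection of the two events,

$$Y_\tau\le R\int_0^\tau\big(a+F(\theta_t)\big)dt\le RTa+R\eta<RTa+1.$$

Thus $\tau=T$ and $\int_0^TX(\theta_t)\,dt\le\eta$.

*Step 3: comparison of the trajectories.* The difference $u_t=\mathcal N_t-\bar{\mathcal N}_t$ starts at zero and satisfies

$$\frac d{dt}u_t(x)=-\operatorname{avg}_j\Theta(x,x_j)u_t(x_j)-\operatorname{avg}_j(\hat\Theta_t-\Theta)(x,x_j)\,r_j(t).$$

The kernel $\Theta$ is positive semidefinite, so $|u_t|_n\le R\int_0^tX(\theta_s)ds\le R\eta$. It is also bounded, so $|u_t(x_0)|\le(1+cT)R\eta$. Since $a=O(\sqrt{\log N})$, the theorem follows after enlarging $A$. ∎

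### C.2 Convergence to zero loss

*Proof of Theorem 5.* In this proof, constants may also depend on $\delta$. Let $\mathbf H(\theta)$ be the $n\times m$ matrix with rows $m^{-1/2}h^L(x_i)$.

*Step 1: the initialization.* With probability at least $1-\delta$, the following hold simultaneously at $\theta_0$.

1. $\mathcal E(\theta_0)\le c$.
2. $\mathbf H\mathbf H^\top\succeq\frac\lambda2I$.
3. $\sum_i\nu(h^\ell(x_i))^{1/2}\le cn\sqrt{C/N}$ for $0\le\ell<L$.
4. The maps $a\mapsto W^\ell*a$ with $2\le\ell\le L$ have operator norm at most $w=c\sqrt{\log(3m)}$, where we take $w\ge1$.

The first item is Markov's inequality. For the second, Theorem 1 bounds the mean squared Frobenius error of $\mathbf H\mathbf H^\top$ by $cn^2/N$. Moreover, $N\ge\sqrt{CN/2}$, so (3) makes $N$ a large multiple of $n^2/\lambda^2$. The third follows from Markov's inequality and (9) with $A=G$, which gives $\mathbb E\nu(h^\ell(x_i))\le c(\nu+\mu/C)=cC/N$.

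For the fourth, we use the following bound from [25]. If $m\times m$ matrices satisfy $\sum_qE_qE_q^\top=\sum_qE_q^\top E_q=I$ and the $\xi_q$ are independent standard Gaussians, then

$$\mathbb P\Big(\Big\|\sum_q\xi_qE_q\Big\|_{\mathrm{op}}\ge w\Big)\le2me^{-w^2/2}.$$

Our convolution has this form. Each $E_q$ is $(Ck)^{-1/2}$ times the tensor product of a matrix unit on the channels and a right translation on $G$.

*Step 2: stability of the features.* For any filter perturbation $\Xi$ and feature map $a$,

$$\|\Xi*a\|^2=\frac1C\sum_\alpha\Xi_\alpha^\top P_G(a)\,\Xi_\alpha\le\frac{|\Xi|^2}C\min\big\{\nu(a)^{1/2},\|a\|^2\big\}.\tag{14}$$

Here we bounded the operator norm of $P_G(a)$ by its Frobenius norm and by its trace.

Using item 1, choose $R=c\sqrt{n/\lambda}$ strictly larger than $\sqrt{8n\mathcal E(\theta_0)/\lambda}$. Let $|\theta-\theta_0|\le R$. Denote the changes of the filters by $\Xi^\ell$ and the changes of the features by $\delta h^\ell$. The change of $z^{\ell+1}$ is

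$$\Xi^{\ell+1}*h^\ell+(W^{\ell+1}+\Xi^{\ell+1})*\delta h^\ell,$$

where $h^\ell$ and $W^{\ell+1}$ are the initial values.

Put $d_\ell^2=\sum_i\|\delta h^\ell(x_i)\|^2$, so that $d_0=0$. The map $\Pi\sigma$ is Lipschitz. Items 3 and 4 and (14) therefore give

$$d_{\ell+1}\le cR\sqrt n\,(CN)^{-1/4}+c\big(w+R/\sqrt C\big)d_\ell.$$

It follows that

$$|\mathbf H(\theta)-\mathbf H(\theta_0)|^2=d_L^2\le\frac{cn^2}{\lambda\sqrt{CN}}\Big(\log(3m)+\frac n{\lambda C}\Big)^{L-1}\le\frac{c\lambda}A.$$

For $A$ large enough, item 2 implies that the smallest singular value of $\mathbf H(\theta)$ is at least $\sqrt\lambda/2$ throughout the ball of radius $R$.

*Step 3: the trajectory.* Inside this ball,

$$|\nabla\mathcal E|^2\ge|\nabla_v\mathcal E|^2=n^{-2}|\mathbf H^\top r|^2\ge\frac\lambda{2n}\mathcal E.$$

This gives the claimed exponential decay until the trajectory leaves the ball. While the loss is positive, it also gives

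$$-\frac d{dt}\sqrt{\mathcal E}=\frac{|\nabla\mathcal E|^2}{2\sqrt{\mathcal E}}\ge\sqrt{\frac\lambda{8n}}\,|\dot\theta|.$$

The length of the trajectory inside the ball is thus at most $\sqrt{8n\mathcal E(\theta_0)/\lambda}<R$. Hence the trajectory never leaves the ball. It has finite length and therefore converges, and the decay holds for all $t\ge0$. ∎
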